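# A Sharp Gain Threshold for Finite-Time Escape in Directed Formation Control with Distance and Area Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how large the area gain can be in the directed distance and area controller of Liu, de Queiroz, Zhang and Khaledyan. The critical ratio of area gain to distance gain is 8. If no agent exceeds this ratio, all solutions are bounded on every leader-first-follower graph, with or without cycles. For every larger ratio, we construct such a graph with cycles, and with two values of the distance gain, on which an open set of solutions escapes to infinity in finite time. We also construct acyclic graphs, with at most four values of the distance gain, that magnify sufficiently large initial configurations by a factor exponential in the number of agents $N$. For triangulated graphs, and separately for identical gains, every ratio above 8 admits examples with a factor of order at least $\sqrt N$.

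## I. Introduction

Distance-based formation controllers let mobile agents acquire a shape without sharing a coordinate frame [1], [2]. Distances cannot distinguish a triangle from its mirror image, so the agents may settle in a flipped formation. Anderson et al. [3] addressed this by adding signed area errors to the potential function.

Hierarchical versions of this idea apply to any number of agents. Equilateral triangles were treated in [4]. Liu et al. [5] proved almost-global convergence on acyclic leader-first-follower (LFF) graphs, provided each desired triangle satisfies an edge length condition and the ratio $\gamma$ of area gain to distance gain is large enough. Cao et al. [6] obtained almost-global convergence for arbitrary triangles at one particular ratio, which is $\gamma=2$ in our normalization. Sugie et al. [7] found the exact gain condition for global convergence of a follower in an isosceles triangle, and noted that it has no upper bound. Other feedback variables remove the shape restrictions [8].

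These results suggest that a large ratio is harmless under the edge length condition. They also invite an extension to LFF graphs with cycles. For distance-only control, local stability on graphs with cycles was studied in [9], [10], and obstructions to global stabilization were found in [11]. To our knowledge, finite escape and the size of large transients have not been examined for the distance and area law.

We show that its behavior at large distances changes at $\gamma=8$.

- For ratios at most 8, all solutions are bounded on every LFF graph. On acyclic graphs, the agents stay within $4N$ times the longest desired edge of their initial convex hull (Theorem 1).
- For each $\gamma>8$, there are an LFF graph with cycles and agent-dependent gains for which an open set of solutions has finite escape time. This holds for every desired formation, including some that meet the triangle and gain conditions of [5] (Theorem 2).
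- For each $\gamma>8$, there are acyclic examples, covered by the theorem of [5], that magnify large initial configurations by $e^{\Theta(N)}$. Identical gains suffice when $\gamma>8+4\sqrt2$ (Theorem 3).
- With the weaker lower bound $c\sqrt N$, the threshold 8 is also sharp among triangulated graphs and, separately, among systems with identical gains (Theorem 4).

The explanation is that, at large distances, the controller is a consensus law whose weights are always nonnegative exactly when $\gamma\le8$. A slightly negative weight can sustain an outward spiral.

Several of our tools are borrowed. Convex hull arguments are standard in consensus theory [12], outward spirals are known for linear cyclic pursuit with an offset angle [13], and large transients in cascades are known as peaking [14].

## II. Background Material

We identify $\mathbb R^2$ with $\mathbb C$ and write $a\cdot b=\operatorname{Re}(\bar ab)$ and $a\times b=\operatorname{Im}(\bar ab)$. The closed unit disc is $\mathbb D$, and $\|p\|=\max_k|p_k|$.

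### A. Directed Graphs

We say that $k$ *follows* $j$, or that $j$ is a neighbor of $k$, if $(k,j)$ is an edge. In an *LFF graph* on $\{1,\dots,N\}$, agent 1 follows nobody, agent 2 follows agent 1, and every other agent follows two agents. In addition, every set of $s\ge2$ vertices spans at most $2s-3$ edges. Such graphs are minimally persistent [2].

Every agent has a directed path to agent 1. Otherwise, the set reachable from it would span twice as many edges as it has vertices.

An LFF graph is *acyclic* if agents follow only agents with smaller labels. These are the graphs allowed by Conditions 1 and 2 of [5]. An acyclic graph is *triangulated* if the two neighbors of each agent $k\ge3$ are adjacent. Conditions 1 and 2 do not require this.

### B. A Cubic Map

For $\gamma>0$, define $F_\gamma(a,b)=\omega(a,b)\,a+\omega(b,a)\,b$, where
$$
\omega(a,b)=|a|^2+\frac\gamma2\left(|b|^2-a\cdot b\right)=\Big(1-\frac\gamma8\Big)|a|^2+\frac\gamma8\,|a-2b|^2. \tag{1}
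$$
We drop the subscript when $\gamma$ is fixed. The map $F$ is symmetric, commutes with conjugation, and satisfies $F(\rho a,\rho b)=|\rho|^2\rho F(a,b)$ for $\rho\in\mathbb C$.

Let $a=p_i-p_k$ and $b=p_j-p_k$, and let $S=\frac12a\times b$ be the signed area. Then $-F$ is the gradient in $p_k$ of $\frac14(|a|^4+|b|^4)+\gamma S^2$. It vanishes at the midpoint of $p_i$ and $p_j$. Since $S$ is affine in $p_k$,
$$
-\frac{\partial F}{\partial p_k}\succeq(|a|^2+|b|^2)I\succeq\tfrac12|p_i-p_j|^2I. \tag{2}
$$

We write $\Lambda(v,w)=F(v-1,w-1)$. Its real part is the outward speed of an agent at $1$ whose neighbors are at $v$ and $w$.

### C. Spirals

Let $f$ be a real-polynomial vector field on $\mathbb C^n$ with $f(\rho x)=|\rho|^2\rho f(x)$.

**Definition 1.** A *spiral* is a vector $q\ne0$ with $f(q)=\lambda q$ and $\sigma:=\operatorname{Re}\lambda>0$. It is *stable* if the real-linear map induced by $Df(q)-\lambda$ on $\mathbb C^n/\mathbb Cq$ is Hurwitz.

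A spiral gives the solution $\rho(t)q$, where
$$
\dot\rho=\lambda|\rho|^2\rho,\qquad\rho(0)=1,\qquad r(t):=|\rho(t)|=(1-2\sigma t)^{-1/2}. \tag{3}
$$
Suppose one coordinate is $q_0=1$. In the time $d\tau=|x_0|^2dt$, the shape $\xi=x/x_0$ obeys
$$
\xi'=f(\xi)-f_0(\xi)\,\xi,\qquad\xi_0=1. \tag{4}
$$
The spiral is stable exactly when the linearization of (4) at $q$ is Hurwitz.

The first lemma provides a stable spiral.

**Lemma 1.** Let $\gamma>8$ and $W=(\gamma-8)/9$. Put $\eta=2^{-m}$, and let $n$ be a multiple of 4 nearest to $2\pi/\sqrt{W\eta}$. For $j\in\mathbb Z_n$, consider
$$
\dot o_j=\tfrac89F\big(c_j+\eta e_j,\tfrac12c_j\big),\quad c_j=o_{j+1}-o_j,\quad e_j=\tfrac12(o_{j+n/4}+o_{j-n/4})-o_{j+1}. \tag{5}
$$
For all large integers $m$, the polygon $o_j=e^{2\pi\mathrm ij/n}$ is a stable spiral of (5).

*Proof.* See Appendix A.

The second lemma provides a spiral of maximal outward speed.

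**Lemma 2.** Let $\gamma>8$. There are a set $\Gamma\subset\mathbb D^2$ and a maximizer $(v,w)$ of $\operatorname{Re}\Lambda$ on $\Gamma$ such that $\lambda=\Lambda(v,w)$ has positive real part and one of the following holds, with $\chi$ a root of unity and $|\mu|=1$.

(I) $\Gamma=\{(\chi x,x):x\in\mathbb D\}$, $\chi\neq1$, and $(v,w)=(\chi\mu,\mu)$.

(II) $\Gamma=\mathbb D^2$ and, for some $s_0\ge0$ and $s_1,s_2>0$,
$$
v=\frac{\chi\mu}{(1+s_1\lambda)(1+s_2\lambda)},\qquad w=\frac{\mu}{1+s_0\lambda}.
$$

If $\gamma>8+4\sqrt2$, then (I) can be arranged.

*Proof.* See Appendix B.

### D. Stability Results

**Lemma 3** [15, Ch. 2]**.** Suppose $A_{ij}(K)=A_{ij}+O(1/K)$, and both $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz. Then
$$
\begin{bmatrix}A_{11}(K)&A_{12}(K)\\KA_{21}(K)&KA_{22}(K)\end{bmatrix}
$$
is Hurwitz for all large $K$.

## III. Problem Statement

The agents obey $\dot p_k=u_k$. A desired formation consists of $N$ distinct points. It determines distances $d_{ij}$ and signed areas $S^*_{ijk}$, and we let $d$ be its longest edge.

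For an agent $k\ge3$ with neighbors $i$ and $j$, put $a=p_i-p_k$ and $b=p_j-p_k$. The controller of [5] is
$$
\begin{aligned}
u_1&=0,\qquad u_2=\alpha_2\left(|p_1-p_2|^2-d_{21}^2\right)(p_1-p_2),\\
u_k&=\alpha_k\left[(|a|^2-d_{ki}^2)a+(|b|^2-d_{kj}^2)b\right]-\beta_k\left(\tfrac12a\times b-S^*_{ijk}\right)\mathrm i(b-a),
\end{aligned} \tag{6}
$$
with positive gains. Set $\gamma_k=\beta_k/\alpha_k$.

Theorem 1 of [5] assumes an acyclic graph, the condition $|d_{ki}^2-d_{kj}^2|<2\sqrt2\,d_{ij}^2$, and a lower bound on each $\gamma_k$. It concludes that the desired shape is reached whenever $p_1(0)\ne p_2(0)$. If $d_{ki}=d_{kj}$ and the desired triangle has height $h_k$, the lower bound is
$$
\gamma_k>h_k^2/d_{ij}^2. \tag{7}
$$

Since $|S^*_{ijk}|\le d^2/2$, we have
$$
\big|u_k/\alpha_k-F_{\gamma_k}(a,b)\big|\le(2+\gamma_k)\,d^2\max\{|a|,|b|\}. \tag{8}
$$
The *cubic system* $\dot p=f(p)$ is obtained by setting all desired distances and areas to zero. Thus $f_k=\alpha_kF_{\gamma_k}(a,b)$ for $k\ge3$. If $p$ solves (6), then $y(t)=p(t/R^2)/R$ satisfies
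$$
\|\dot y-f(y)\|\le C(d/R)^2\|y\|, \tag{9}
$$
where $C$ depends only on upper bounds for the gains.

We ask for which ratios all solutions are bounded. We also ask for the size of the *amplification*
$$
\mathcal A=\liminf_{R\to\infty}\ \sup\big\{\|p(t)\|/R:\ \|p(0)\|\le R,\ t\ge0\big\}.
$$

## IV. The Gain Threshold

### A. Ratios at Most Eight

**Theorem 1.** Suppose $\gamma_k\le8$ for all $k\geq3$. The following hold for every desired formation.

(a) On an acyclic LFF graph, agent $k$ stays within distance $4d(k-1)$ of the convex hull of the initial positions. In particular, $\mathcal A=1$.

(b) On any LFF graph, all solutions exist for $t\ge0$. There are $R_*$ and $T$, independent of the initial condition, such that $|p_k(t)-p_1|\le R_*$ for all $k$ and all $t\ge T$.

*Proof.* By (1), both weights are nonnegative. Their sum is at least $D^2$, where $D=\max\{|a|,|b|\}$.

*Step 1: Acyclic graphs.* Fix a unit vector $e$ and let $H=\max_le\cdot p_l(0)$. We prove by induction that $e\cdot p_k(t)\le H+4d(k-1)$.

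The leader is stationary. Agent 2 moves toward the leader whenever it is farther than $d$ from it, so the claim holds for $k\le2$. If equality holds for some $k\ge3$, then $e\cdot a\le-4d$, $e\cdot b\le-4d$ and $D\ge4d$. By (8),
$$
e\cdot u_k/\alpha_k\le-4dD^2+10d^2D<0.
$$
The bound therefore cannot be crossed. Since $e$ is arbitrary, (a) follows.

*Step 2: The cubic system on any graph.* Place the leader at the origin. If $|p_k|=\|p\|$, then $p_k\cdot a\le-|a|^2/2$ and $p_k\cdot b\le-|b|^2/2$. Hence
$$
p_k\cdot F_{\gamma_k}(a,b)\le-\tfrac12\left(\omega(a,b)|a|^2+\omega(b,a)|b|^2\right).
$$
By (1), this is negative unless $a=b=0$. Agent 2 also moves strictly inward unless it is at the origin. So $\|p\|$ is nonincreasing.

Let $\|p(0)\|=1$, and suppose $|p_k(t)|=1$ at some $t>0$. Then $|p_k|^2$ has zero derivative at $t$, so the neighbors of $k$ coincide with $k$ at that time. Repeating this along a path to the leader gives $|p_1|=1$, a contradiction. By compactness, there is $\theta<1$ such that $\|p(1)\|<\theta$ whenever $\|p(0)\|=1$.

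*Step 3: The full system.* By (9) and continuous dependence, there is $R_0$ with the following property. If $\|p(0)\|=R\ge R_0$, then $\|p\|\le2R$ on $[0,R^{-2}]$ and $\|p(R^{-2})\|\le\theta R$.

Iterating, every solution reaches $\{\|p\|\le R_0\}$ by time $R_0^{-2}/(1-\theta^2)$. It then remains in $\{\|p\|\le2R_0\}$. ∎

### B. Finite Escape on Graphs with Cycles

**Theorem 2.** For every $\gamma>8$, there are an LFF graph and gains with $\beta_k=\gamma\alpha_k$, where $\alpha_k$ takes two values, such that the following holds. For every desired formation, a nonempty open set of initial conditions gives solutions of (6) that escape to infinity in finite time. Moreover, some desired formation on this graph satisfies the triangle and gain conditions of [5].

*Proof.* We realize (5) with fast agents that compute midpoints. Fix large $m$ and $n$ as in Lemma 1, and let $M$ be a large integer.

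*Step 1: The graph.* Take agents 1 and 2, and ring agents $o_j$, $j\in\mathbb Z_n$. A *chain* with root $v_0\in\{1,2\}$ and word $(j_1,\dots,j_s)$ consists of new agents $v_1,\dots,v_s$, where $v_t$ follows $v_{t-1}$ and $o_{j_t}$. For each $j$, add two chains:

- $A_j$ has root 1. Its word is $j+n/4$ repeated $M$ times, then $j-n/4$ once, then $j+1$ repeated $m$ times.
- $B_j$ has root 2. Its word is $j$ repeated $M$ times, then $j+1$ once.

Agent $o_j$ follows the last agents of $A_j$ and $B_j$.

No pair of agents is joined twice, and deleting the ring agents leaves a tree. A set of $s\ge2$ vertices with at most one ring agent therefore spans at most $(s-2)+(s-1)$ edges.

Now let a set $X$ of size $s$ contain two ring agents. It spans
$$
2s-2\cdot\mathbf 1_{1\in X}-\mathbf 1_{2\in X}-\#\{\text{edges leaving }X\}
$$
edges. The chains of these two ring agents give four edge-disjoint directed paths starting in $X$, two to agent 1 and two to agent 2. Each root outside $X$ thus accounts for at least two leaving edges. The count is at most $2s-3$, so the graph is LFF.

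*Step 2: The slow system.* Give the ring agents and agent 2 the gain $\alpha_k=8/9$, and give the chain agents the gain $\alpha_k=K$. Consider the cubic system with $p_1=p_2=0$.

Suppose every chain agent is at the midpoint of its neighbors. With $\kappa=2^{-M}$, the last agents of $A_j$ and $B_j$ are then at
$$
(1-\eta)o_{j+1}+\tfrac\eta2\left((1-\kappa)o_{j+n/4}+o_{j-n/4}\right)\quad\text{and}\quad\tfrac12\left((1-\kappa)o_j+o_{j+1}\right).
$$
Substituting these positions gives a system for the ring alone, which equals (5) at $\kappa=0$. It commutes with rotations and cyclic shifts, so its value at the regular polygon is a complex multiple of that polygon. By continuity, the polygon is a stable spiral for small $\kappa$. Fix such an $M$, with $\kappa\le n^{-2}$.

*Step 3: Finite $K$.* Write the shape equation (4) in ring variables $o$ and chain variables $v$, normalized by $o_0=1$:
$$
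o'=f_{\rm ring}(o,v)-f_0(o,v)\,o,\qquad K^{-1}v'=g(o,v)-K^{-1}f_0(o,v)\,v.
$$
Here $g$ collects the maps $F$ of the chain agents. At $K^{-1}=0$, the right-hand sides vanish at the polygon and its midpoints.

There, each chain agent has one neighbor on the unit circle and one strictly inside. By (2), $\partial g/\partial v$ is block triangular with negative definite diagonal blocks, so it is Hurwitz. Its Schur complement in the full Jacobian is the linearized shape equation of Step 2, which is also Hurwitz.

The implicit function theorem gives a nearby equilibrium $q$ for large $K$, with $\sigma=\operatorname{Re}f_0(q)>0$. By Lemma 3, it is a stable spiral. Fix such a $K$.

*Step 4: Restoring the desired formation.* Place the leader at the origin and take $|p_2(0)|<2d$. This inequality persists. Let $\rho$ be the position of $o_0$, and put $\xi=(p_k/\rho)_{k\ge3}$. In the time $d\tau=|\rho|^2dt$, for $\xi$ near $q$,
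$$
\xi'=f(\xi)-f_0(\xi)\xi+O(|\rho|^{-1}),\qquad(\log|\rho|)'=\operatorname{Re}f_0(\xi)+O(|\rho|^{-1}).
$$

A quadratic Lyapunov function gives a small open ellipsoid $U\ni q$ on whose boundary (4) points strictly inward, and on which $\operatorname{Re}f_0>3\sigma/4$. For large $R_0$, the set
$$
\{\xi\in U,\ |\rho|>R_0,\ |p_2|<2d\}
$$
is therefore forward invariant, and $d|\rho|/dt\ge\frac\sigma2|\rho|^3$ on it. Every solution in this set escapes by time $1/(\sigma R_0^2)$. Its translates form an open subset of $\mathbb C^N$.

*Step 5: An admissible desired formation.* Put the ring agents on the regular polygon, agent 1 at the origin, and agent 2 very close to it. Put each chain agent on the perpendicular bisector of its neighbors, very slightly off the midpoint and avoiding all earlier points.

Next, move the last agent of $B_j$ outward along its bisector until it is as far from $o_j$ as the last agent of $A_j$. The polygon has side about $2\pi/n$, while $\eta$ and $\kappa$ are $O(n^{-2})$. So the triangles of the moved agent and of $o_j$ are nearly equilateral, and all points remain distinct.

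Every agent $k\ge3$ is now the apex of an isosceles triangle whose height is less than its base. The edge length condition and (7) both hold. ∎

### C. Amplification on Acyclic Graphs

An acyclic graph can follow a spiral until the influence of the leader arrives. To quantify this, assign levels $\ell(k)\ge0$ so that each neighbor of $k$ has level at least $\ell(k)-1$. We call $q$ a *truncated spiral of depth $L$* if $\|q\|=1$, $|q_N|\ge\frac12$, $\ell(N)=L$, and
$$
f_k(q)=\lambda q_k\quad\text{whenever }\ell(k)\ge1,\qquad\sigma=\operatorname{Re}\lambda>0.
$$

**Lemma 4.** Let $p$ solve the cubic system from a truncated spiral $q$, and let $\rho$ and $r$ be as in (3). If $A(\cdot)$ is nondecreasing and bounds both $\|p\|$ and $r$ on $[0,t]$, then
$$
|p_N(t)-\rho(t)q_N|\le2^{-L}A(t)\exp\Big(C\int_0^tA^2\Big).
$$
The constant $C$ depends only on upper bounds for the gains and $|\lambda|$.

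*Proof.* Let $E=\max_k2^{\ell(k)}|p_k-\rho q_k|$. At positive levels, $p_k$ and $\rho q_k$ satisfy the same equation, whose Lipschitz constant is $O(A^2)$. At level zero, both have speed $O(A^3)$. Thus $E(t)\le C\int_0^tA^2(E+A)$. Apply Gronwall's inequality to $E+A$. ∎

**Theorem 3.** For every $\gamma>8$, there are $c>0$ and acyclic LFF systems with arbitrarily large $N$ and $\beta_k=\gamma\alpha_k$, each with a configuration $q\in\mathbb D^N$, such that the following holds. For every desired formation and every $R\ge8d$, each solution with $\|p(0)-Rq\|\le d$ satisfies
$$
\sup_t|p_N(t)|\ge cR\,\min\{e^N,R/d\}^{c}. \tag{10}
$$
In particular, $\mathcal A\ge ce^{cN}$. The $\alpha_k$ take at most four values, independent of $N$. They can all be equal if $\gamma>8+4\sqrt2$.

*Proof.* Disturbances travel faster when they are larger, so those caused by the truncation could overtake the spiral. The maximality in Lemma 2 rules this out.

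*Step 1: The graph.* Take the data of Lemma 2 and write $\chi=\zeta^m$ with $\zeta=e^{2\pi\mathrm i/n}$. A *ring* consists of $2n$ agents indexed by $\mathbb Z_{2n}$. It has *coordinate* $z$ if agent $j$ is at $\zeta^jz$. Agents $j$ and $j+n$ are then collocated.

Level 0 contains agents 1 and 2, at the origin, and a ring $Z_0$ whose agents follow them. Level $\ell\in\{1,\dots,L\}$ contains a main ring $Z_\ell$. All these agents have $\alpha_k=1$, and $Z_\ell$ has coordinate $\mu^{-\ell}$ in $q$ for $0\le\ell\le L$.

**(Case I)** Agent $j$ of $Z_\ell$ follows agents $j+m$ and $j$ of $Z_{\ell-1}$.

**(Case II)** An *$s$-pursuer* of a ring with coordinate $x$ is a new ring whose agent $j$ follows agents $j$ and $j+n$ of that ring. We give it the coordinate $x'=x/(1+s\lambda)$ and the gain $\alpha=(2s^3|\lambda|^2|x'|^2)^{-1}$. Its velocity is then
$$
2\alpha|x-x'|^2(x-x')=\lambda x'.
$$
Add three rings to level $\ell$: an $s_1$-pursuer of $Z_{\ell-1}$, an $s_2$-pursuer $X_\ell$ of that pursuer, and an $s_0$-pursuer $Y_\ell$ of $Z_{\ell-1}$. If $s_0=0$, use $Y_\ell=Z_{\ell-1}$ instead. Agent $j$ of $Z_\ell$ follows agent $j+m$ of $X_\ell$ and agent $j$ of $Y_\ell$.

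In both cases, the neighbors of a main ring agent $k$ of positive level are at $vq_k$ and $wq_k$. Label the agents so that $N\in Z_L$. Then $q$ is a truncated spiral of depth $L$, with $|q_N|=1$ and $N\le2+2n(4L+1)$.

*Step 2: No agent outgrows the spiral.* Let $\bar p$ solve the cubic system from $q$. By symmetry and uniqueness, every ring keeps the form $(\zeta^jz(t))_j$.

Consider an agent with $|\bar p_k|=\|\bar p\|$. If it lies in a main ring of positive level, then $(\bar p_i/\bar p_k,\bar p_j/\bar p_k)\in\Gamma$, and so
$$
\frac d{dt}|\bar p_k|=|\bar p_k|^3\operatorname{Re}\Lambda(\bar p_i/\bar p_k,\bar p_j/\bar p_k)\le\sigma|\bar p_k|^3.
$$
Otherwise its neighbors are collocated. It then moves straight toward them and has no outward speed. By comparison, $\|\bar p(t)\|\le r(t)$.

*Step 3: Error estimates.* Apply Lemma 4 with $A=r$. Since $\int_0^tr^2=\sigma^{-1}\log r(t)$,
$$
|\bar p_N-\rho q_N|\le2^{-L}r^{1+C/\sigma}.
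$$

Let $y$ be the rescaled solution of (6), and put $\Delta=\|y-\bar p\|$ and $\varepsilon=d/R$. After enlarging $C$, (9) gives
$$
\Delta(t)\le\varepsilon+C\int_0^tr^2(\Delta+\varepsilon)
$$
as long as $\Delta\le1$. Hence $\Delta\le2\varepsilon r^{C/\sigma}$.

Stop at the time when $r^{C/\sigma}=\frac18\min\{2^L,R/d\}$. Up to that time $\Delta\le\frac14$, and at that time $|y_N|\ge r-\frac r8-\frac14\ge\frac r2$. Since $N=O(L)$, this proves (10). ∎

**Remark 1.** Exponential growth is the worst possible. If $|p_i|$, $|p_j|$ and $d$ are at most $\delta|p_k|$, then $u_k/\alpha_k=-2|p_k|^2p_k+O(\delta|p_k|^3)$, which points inward for small $\delta$. By induction, $\mathcal A\le C^N$ on every acyclic graph, where $C$ depends only on $\max_k\gamma_k$.

**Remark 2.** Every acyclic graph has desired formations satisfying (7): place each follower on the bisector of its neighbors, close to their midpoint. For these formations, the solutions in Theorem 3 with $p_1(0)\ne p_2(0)$ fall under the convergence theorem of [5].

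Without the maximality used in Step 2, we obtain a weaker bound on more restricted systems.

**Theorem 4.** For every $\gamma>8$, each of the following classes contains acyclic LFF systems with $\beta_k=\gamma\alpha_k$, arbitrarily large $N$, and $\mathcal A\ge c\sqrt N$, where $c>0$ depends only on $\gamma$:

(a) systems with identical gains;

(b) triangulated systems whose gains follow a fixed periodic sequence.

For $\gamma>17$, the strip in which $k$ follows $k-1$ and $k-2$, with identical gains, serves for both.

*Proof.* Appendix C constructs truncated spirals in these classes, with $\lambda$ and the gains independent of $L$ and with $N=O(L)$. Let $A\ge1$ be the supremum of $\|p(t)\|$ along the cubic solution from $q$. By (9) and continuous dependence, $\mathcal A\ge A$.

If $A$ is finite, consider the time $t<1/(2\sigma)$ at which $r=4A$. Then $|p_N-\rho q_N|\ge A$. Lemma 4, with the constant bound $4A$, gives $1\le2^{2-L}e^{8CA^2/\sigma}$. Thus $A^2$ is at least a constant multiple of $L-2$. ∎

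**Remark 3.** Ratios above 8 cannot always be avoided. By [7, Theorem 1], (7) is necessary for a follower with pinned neighbors to converge from every initial position. An isosceles triangle with $h_k\ge2\sqrt2\,d_{ij}$ therefore requires $\gamma_k>8$.

**Remark 4.** A change in the law restores boundedness at any ratio. Replace $\beta_k$ by $\beta_k\min\{1,4d_{ij}^2/|p_i-p_j|^2\}$. Since $|a\times b|\le D|b-a|$, the whole area term is then $O(\beta_kd^2D)$. So (8) holds with $\gamma=0$ in the cubic map and a larger constant. The proof of Theorem 1 applies, with 4 replaced by a constant depending on the ratios. The law is unchanged whenever $|p_i-p_j|\le2d_{ij}$.

## V. Conclusions

The ratio 8 is the exact limit up to which the distance and area law keeps all solutions bounded on all LFF graphs for all distance gains. Above it, the theorem of [5] cannot be extended to all LFF graphs with cycles, even for almost all initial conditions. On acyclic graphs, it cannot be supplemented by a general subexponential bound on amplification.

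We have not determined whether finite escape occurs with identical gains for every $\gamma>8$, or whether triangulated graphs admit exponential amplification. The full exponential factor in (10) is proved only for $R\ge e^Nd$.

## VI. Appendix

### A. Proof of Lemma 1

Put $\epsilon=2\pi/n$, $\zeta=e^{\mathrm i\epsilon}$, $\varsigma=|\zeta-1|$ and $\vartheta=8/(3W)$. Then $W\eta=\epsilon^2+O(\epsilon^3)$. All implied constants depend only on $\gamma$.

Expanding (1) gives
$$
G(c,e):=\tfrac89F\left(c+e,\tfrac c2\right)=|c|^2c-W|c|^2e+\left(W+\tfrac83\right)(c\cdot e)\,c+G_2(c,e),
$$
where $G_2$ is a homogeneous cubic whose terms are at least quadratic in $e$.

By symmetry, the polygon satisfies $f(q)=\lambda q$ with $\lambda=G(\zeta-1,-\eta\zeta)$. At this point $c/\varsigma=(-\epsilon/2,1)+O(\epsilon^2)$. Therefore
$$
\varsigma^{-2}\lambda=\mathrm i\epsilon+\tfrac12\epsilon^2+O(\epsilon^3),
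$$
so the polygon is a spiral. The partial derivatives there are
$$
\varsigma^{-2}D_cG=\begin{bmatrix}1&\epsilon\\-(2+\vartheta)\epsilon&3\end{bmatrix}+O(\epsilon^2),\qquad\varsigma^{-2}\eta D_eG=\epsilon^2\begin{bmatrix}-1&0\\0&\vartheta\end{bmatrix}+O(\epsilon^3).
$$

Write perturbations as $o_j=\zeta^j(1+v_j)$ with $v_j\in\mathbb R^2$, and let $Q$ be the matrix of rotation by $\pi/2$. The linearization is block circulant. After complexification, it splits into modes $v_j=z^jv$, where $z=e^{\mathrm ik\epsilon}$ and $-n/2<k\le n/2$. The mode $k=0$ corresponds to $\mathbb Cq$ and is removed by the quotient.

For $k\ne0$, put $\delta=z-1$ and $s_k=\sin(k\pi/2)$. Note that $|\delta|\ge\varsigma$. The variations of $c_j$ and $e_j$ are given, respectively, by the matrices
$$
ze^{\epsilon Q}-I=\left(\delta-\tfrac12\epsilon^2\right)I+\epsilon(1+\delta)Q+O(\epsilon^2|\delta|),
$$
$$
\mathrm is_kQ-ze^{\epsilon Q}=\mathrm is_kQ-I+O(|\delta|).
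$$
Multiply these by the partial derivatives, add, and subtract $\varsigma^{-2}\lambda=\epsilon Q+\frac12\epsilon^2I+O(\epsilon^3)$. The $k$th block of $\varsigma^{-2}(Df-\lambda)$ is, uniformly in $k$,
$$
\begin{bmatrix}\delta+\epsilon^2&\mathrm is_k\epsilon^2\\2\epsilon+O(\epsilon|\delta|)&3\delta\end{bmatrix}+O(\epsilon^2|\delta|).
$$

The diagonal entries differ by $2\delta(1+O(\epsilon))$. The product of the off-diagonal entries is $2\mathrm is_k\epsilon^3+O(\epsilon^3|\delta|)$. By the quadratic formula, the eigenvalues are
$$
\delta+\epsilon^2-\frac{\mathrm is_k\epsilon^3}{\delta}+O(\epsilon^2|\delta|)\qquad\text{and}\qquad3\delta+\frac{\mathrm is_k\epsilon^3}{\delta}+O(\epsilon^2|\delta|).
$$

Now use $\operatorname{Re}\delta=-|\delta|^2/2$. For $|k|=1$, both real parts equal $-\epsilon^2/2+O(\epsilon^3)$. For $|k|\ge2$, we have $|\delta|\ge2\sin\epsilon$, so both are at most
$$
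|\delta|^2\left(-\tfrac12+\tfrac14+\tfrac18+O(\epsilon)\right).
$$
All of them are negative for small $\epsilon$. ∎

### B. Proof of Lemma 2

From (1),
$$
a\cdot F(a,b)=|a|^4+|b|^2\,a\cdot b+\tfrac\gamma2(a\times b)^2. \tag{11}
$$
Adding the same identity for $b$ gives $(a+b)\cdot F\ge(|a|-|b|)(|a|^3-|b|^3)\ge0$.

Suppose $v,w\in\mathbb D$ and $\operatorname{Re}\Lambda(v,w)>0$, and let $a=v-1$ and $b=w-1$. Then $\operatorname{Re}(a+b)<0$, so $\Lambda(v,w)$ is *not real*. Also $v\ne0$, because (11) with $a=-1$ gives $\operatorname{Re}\Lambda<0$. Likewise $w\neq0$.

For $0<\theta<\sqrt{\gamma/2-4}$,
$$
\operatorname{Re}F(2\mathrm i-\theta,\mathrm i)=\theta\left(\gamma/2-4-\theta^2\right)>0. \tag{12}
$$
Taking $v=1+\epsilon(2\mathrm i-\theta)$ and $w=e^{\mathrm i\epsilon}$ with small $\epsilon>0$ shows that $\operatorname{Re}\Lambda$ has a positive maximum on $\mathbb D^2$.

For $v,w\neq1$ on the unit circle, $\operatorname{Re}a=-|a|^2/2$ and $\operatorname{Re}b=-|b|^2/2$. Let $\phi$ be the angle between $a$ and $b$, and let $y=|a|/|b|+|b|/|a|$. Then
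$$
-2\operatorname{Re}\Lambda=|a|^2|b|^2\left(y^2-2+\tfrac\gamma2(2-y\cos\phi)\right). \tag{13}
$$
By taking $v$ and $w$ close to 1 on the same side, we can have $y=\gamma/4$ with $\phi$ arbitrarily small. The last factor then tends to $\gamma-2-\gamma^2/16$, which is negative for $\gamma>8+4\sqrt2$.

**(Case I)** Suppose $\operatorname{Re}\Lambda>0$ for some pair on the unit circle. By (13), this holds when $\gamma>8+4\sqrt2$. Perturb the pair so that $\chi=v/w=e^{2\mathrm i\psi}$ is a root of unity other than 1.

The function $\operatorname{Re}\Lambda(ue^{\mathrm i\psi},ue^{-\mathrm i\psi})$ is a polynomial of degree at most 3 in $(\operatorname{Re}u,\operatorname{Im}u)$, and it is even in $\operatorname{Im}u$. On each vertical chord of $\mathbb D$, it is therefore affine in $(\operatorname{Im}u)^2$. For real $u$, the value of $\Lambda$ is real and hence nonpositive. The positive maximum over $\mathbb D$ is thus attained with $|u|=1$, which gives (I).

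**(Case II)** Otherwise, take a maximizer on $\mathbb D^2$. By symmetry, we may assume $0<|v|<1$ and $0<|w|\le1$. As $s$ increases from 0, $|1+s\lambda|$ increases from 1 to infinity. Choose $s_0$ so that $\mu=w(1+s_0\lambda)$ has modulus 1. Choose distinct $s_1,s_2>0$ so that $v(1+s_1\lambda)(1+s_2\lambda)$ has modulus 1.

The logarithmic derivatives of this product are $1/(s_1+\lambda^{-1})$ and $1/(s_2+\lambda^{-1})$. They are independent over $\mathbb R$ because $\lambda$ is not real. Nearby values of $(s_1,s_2)$ therefore cover an arc of the unit circle. This arc contains $\chi\mu$ for some root of unity $\chi$, which gives (II). ∎

### C. Truncated Spirals for Theorem 4

**The strip.** Take $q_k=e^{-\mathrm ik\epsilon}$ and $\ell(k)=\lfloor(k-1)/2\rfloor$. By (13),
$$
\operatorname{Re}\Lambda(e^{2\mathrm i\epsilon},e^{\mathrm i\epsilon})=\tfrac12(\gamma-17)\epsilon^4+o(\epsilon^4).
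$$
This is positive for $\gamma>17$ and small $\epsilon$.

**Identical gains.** Let $\epsilon=2\pi/n$ and $\zeta=e^{\mathrm i\epsilon}$. Take $\theta$ as in (12), and let $M=\lfloor\sqrt{2\theta/\epsilon}\rfloor$. The midpoint of $\zeta^{2+M}$ and $\zeta^{2-M}$ is $h_0=1+\epsilon(2\mathrm i-\theta)+o(\epsilon)$.

For large $n$ and $|h-h_0|\le\epsilon^{3/2}$, we have $|h|<1$, and $\Lambda(h,\zeta)$ is $O(\epsilon^3)$ with positive real part. By (2), the equation
$$
F(\zeta^{2+M}-h',\zeta^{2-M}-h')=\Lambda(h,\zeta)\,h
$$
has a unique solution $h'$, continuous in $h$. The lower bound in (2) is of order $\epsilon$, so $|h'-h_0|=O(\epsilon^2)$. Brouwer's theorem gives a fixed point $h'=h$.

Use rings and level 0 as in Theorem 3, with all $\alpha_k=1$. Level $\ell$ has a ring $H_\ell$ with coordinate $h$ and a ring $Z_\ell$ with coordinate 1. Agent $j$ of $H_\ell$ follows agents $j+2\pm M$ of $Z_{\ell-1}$. Agent $j$ of $Z_\ell$ follows agent $j$ of $H_\ell$ and agent $j+1$ of $Z_{\ell-1}$. This is a truncated spiral with $\lambda=\Lambda(h,\zeta)$.

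**Triangulated graphs.** The strip covers $\gamma>17$, so let $g=\gamma/2\in(4,\frac{17}2]$. Put $\nu=(1+2g)/(5+g)\in(1,\frac43]$, and let $m$ be least with $\nu^m\ge3$. Then
$$
E:=\nu^m-1\in[2,3),\qquad T:=2^m-1\ge15.
$$

Given adjacent agents $b_0$ and $h$, one level adds $b_1,\dots,b_m$ and $h'$. Agent $b_i$ follows $h$ and $b_{i-1}$, and $h'$ follows $h$ and $b_m$. The next level starts from $(b_m,h')$. Starting from agents $(1,2)$ gives a triangulated graph.

We seek positions $q=\exp(\mathrm i\epsilon x+\epsilon^2y)$, where
$$
(x,y)=(0,0)\text{ for }h,\qquad(-2^i,y_i)\text{ for }b_i,\qquad(-T,0)\text{ for }h',
$$
with $y_m=y_0$. Each level is then a rotated copy of the preceding one.

Suppose the neighbors of an agent have offsets $(s,t)$ and $(s',t')$ from it in the coordinates $(x,y)$. Then
$$
\frac{F}{\epsilon^3|q_k|^2q_k}=\mathrm i(s^3+s'^3)+\epsilon\left[\omega(s,s')\Big(t-\frac{s^2}2\Big)+\omega(s',s)\Big(t'-\frac{s'^2}2\Big)\right]+O(\epsilon^2).
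$$
For every added agent, $s^3+s'^3>0$. It suffices to make the ratio of real to imaginary parts equal to a common value $\epsilon\sigma_0>0$. Positive gains, the same in each level, then give $\alpha_kF=(\mathrm i+\epsilon\sigma_0)q_k$.

Divide these $m+1$ conditions by $\epsilon$ and set $\epsilon=0$. They become linear equations in $y_0,\dots,y_{m-1},\sigma_0$:
$$
\begin{aligned}
(1+2g)y_{i-1}-(5+g)y_i&=9\cdot2^{i-1}\sigma_0+\tfrac{17-2g}8\,4^i,\qquad1\le i\le m,\\
\omega_2\left(y_0-\tfrac12\right)-\tfrac12\omega_1T^2&=(T^3-1)\sigma_0,
\end{aligned}
$$
where $\omega_1=T^2+g(T+1)$ and $\omega_2=1+gT(T+1)$.

The first line gives $y_i=C\nu^i-\sigma_02^i-c_04^i$, with $c_0=(17-2g)/(38+4g)$. Eliminating $C$ and $y_0$ by the second line and $y_m=y_0$ leaves
$$
\sigma_0\left[T-E\Big(1+\frac{T^3-1}{\omega_2}\Big)\right]=E\Big(\frac12+c_0+\frac{\omega_1T^2}{2\omega_2}\Big)-c_0T(T+2).
$$
The bracket exceeds $T-3(1+T/4)>0$. The right side is positive because $E\ge2$, $\omega_1/\omega_2\ge1/g$, $0\le gc_0<0.7$ and $T+2\le\frac{17}{15}T$.

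The linear system thus has a unique solution, and $\sigma_0>0$. The implicit function theorem gives an exact solution for small $\epsilon>0$. All $|q_k|$ are close to 1, so rescaling to $\|q\|=1$ yields a truncated spiral. ∎
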